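\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\be}{\mathbf e}
\newcommand{\bbf}{\mathbf f}
\newcommand{\ta}{\widetilde a}
\newcommand{\te}{\widetilde e}
\newcommand{\hX}{\hat X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title{The Exact Phase Diagram of Convex Sparse Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
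\begin{document}
\maketitle

\begin{abstract}
We observe the length-$N$ circular convolution $Y=a*X$ of an unknown filter with an unknown Bernoulli--Gaussian signal of density $p$. Given a rough guess $\ta$ of the filter, Sun and Donoho proposed the linear program
\[
\text{minimize } \|w*Y\|_1\quad\text{subject to } (\ta*w)_0=1
\]
over inverse filters $w$ with $k$ taps. They found a tradeoff between sparsity and initial accuracy at $N=\infty$. We determine the full tradeoff among {\it sparsity, initial accuracy and data length}. When $k/N\to\delta$, there is a threshold $\delta^\star$, given by a one-site variational formula. With probability tending to one, the program recovers $X$ exactly if $\delta<\delta^\star$ and fails if $\delta>\delta^\star$.

The matrix of this program consists of delayed copies of the signal being sought, and this dependence changes the answer: {\it the threshold is not the Donoho--Tanner threshold}. The whole correction is carried by one function $\gamma(\delta)$, the limiting central entry of the inverse sample autocovariance matrix of white noise.
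\end{abstract}

\section{Introduction}

\subsection{Blind Deconvolution}
A signal $X$ passes through an unknown filter $a$, and only $Y=a*X$ is recorded. Since the seismic work of Wiggins \cite{W} and its analysis by Donoho \cite{D}, a standard strategy has been to search for an inverse filter $w$ that makes $w*Y$ as sparse as possible. Fixing the scale of $w$ usually makes this search nonconvex. Sun and Donoho \cite{SD} fixed the scale by one linear constraint built from a guess $\ta$, and obtained a linear program.

\subsection{How Much Data Does Sparsity Need?}
Three resources decide whether the program works: a sparse signal, a good guess, and a long record. Sun and Donoho identified the critical density $p^\star$ for an infinite record. For a finite record they gave a sufficient condition of order $N\ge k\log k$, with no converse. This leaves open how many samples per tap are needed for a given sparsity and a given guess.

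We answer that question exactly. In compressed sensing the corresponding answer is the Donoho--Tanner curve, derived for a matrix independent of the signal. Here the matrix is Toeplitz, and it, the support and the signs all come from the same $N$ random variables.

\subsection{Prior Work}

\paragraph{Sparse blind deconvolution.}
The linear constraint has a precedent in dictionary learning \cite{SWW}. Nonconvex methods have guarantees for short kernels at vanishing density \cite{KLZW} and for many channels \cite{QLZ,SC}. These are sufficient conditions and do not locate a transition in the sample size.

\paragraph{Sharp thresholds for $\ell_1$ minimization.}
Gaussian thresholds come from \cite{DT,ALMT}, and extend to independent entries \cite{BLM}. Universality of iterative algorithms and regularized regression for structured matrices is proved in \cite{DLS,DSL,WZF,GJKP}. The closest result is that of Chen, Zhang, Ji, Dong and Liu \cite{CZ}. They prove the Donoho--Tanner threshold for exact recovery whenever the row-space projection is delocalized and the signal is independent of it. Our proof shares their outline: a finite projection iteration, uniform control of its error, and a thinning of the support. Each step needs a different argument when the subspace is a function of the signal.

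\paragraph{Matrices generated by the data.}
Schr\"oder, Kinzel and Kanter \cite{SKK} observed numerically that a perceptron's capacity changes when its labels and patterns come from one sequence. The spectrum of sample autocovariance matrices with proportionally many lags is studied in \cite{BBS,OK}. We know of no earlier sharp recovery threshold for such a design.

\paragraph{Borrowed tools.}
We use the divergence-free iteration of orthogonal message passing \cite{MP}, the contraction criterion for Gaussian limits \cite{NP}, Maurey's empirical method as in \cite{RV}, and the volume method for Toeplitz moments \cite{BDJ}.

\subsection{Mathematical setup}

\paragraph{Notation.}
Signals are indexed by $\Z_N$, and filters in $\ell_1(\Z)$ are identified with their periodizations. We write $\|x\|_q=(N^{-1}\sum_t|x_t|^q)^{1/q}$, and normalize $\langle\cdot,\cdot\rangle$ in the same way. Unnormalized norms are $|\cdot|_q$, and $\psi\cdot\tau=\sum_j\psi_j\tau_j$. Let $\be_t$ be the unit spike at $t$, and let $K_\delta=\{j:|j|\le\delta N/2\}$ for $0<\delta<1$. ``Whp'' means with probability tending to one. $O_P(1)$ denotes a tight sequence.

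\paragraph{Observation model.}
\begin{itemize}
\item[\bf A1] The filters $a_N$ converge in $\ell_1(\Z)$ to a filter $a$ with nonvanishing Fourier transform, and $a_N^{-1}$ is supported in $K_\delta$.
\item[\bf A2] $X_t=B_tG_t/\sqrt p$, with independent $B_t\sim{\rm Bernoulli}(p)$ and $G_t\sim N(0,1)$, $0<p<1$. We observe $Y=a_N*X$.
\item[\bf A3] The guess $\ta\in\ell_1(\Z)$ is fixed. It is shifted and scaled so that $\te=\ta*a^{-1}$ satisfies $\te_0=|\te|_\infty=1$.
\end{itemize}
A1 covers every fixed filter with a finite inverse, and the truncation to $K_\delta$ of every summable inverse. The program is
\[
\underset{{\rm supp}\,w\subset K_\delta}{\text{minimize}}\ \|w*Y\|_1\quad\text{subject to }(\ta*w)_0=1. \tag{$P_\delta$}
\]
Put $m=\E|X_0|=\sqrt{2p/\pi}$ and $\tau_j=\te_{-j}$. Let $S$ be the support of $X$.

\paragraph{Population threshold.}
Following \cite{SD}, let
\[
{\rm val}=\inf\Big\{\E\big(\textstyle\sum_jB_j\beta_j^2\big)^{1/2}:\ \beta_0=0,\ \beta\cdot\te=1\Big\}.
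\]
We write $p<p^\star$ if $p/(1-p)<{\rm val}$, and $p>p^\star$ for the reverse strict inequality.

\section{Main Results Overview}

\subsection{Main Result 1: The Phase Diagram}

Let $\Gamma=\big(N^{-1}\sum_tX_{t-i}X_{t-j}\big)_{i,j\in K_\delta}$ be the sample autocovariance matrix.

\begin{theorem}[The Toeplitz constant]\label{thm:gamma}
There is a nondecreasing, left-continuous function $\gamma:(0,1)\to[1,\infty)$, independent of $p\in(0,1]$, such that $(\Gamma^{-1})_{00}\to\gamma(\delta)$ in probability at every continuity point. As $\delta\to0$,
\[
\gamma(\delta)=1+\delta+\tfrac34\delta^2+O(\delta^3).
\]
\end{theorem}

For a matrix with independent Gaussian entries, the same limit is $1/(1-\delta)$.

Now take a bi-infinite i.i.d.\ sequence $(X_j)$ as in A2 and an independent $Z\sim N(0,1)$. Let $\cC$ be the set of functions $v$ of these variables with
\[
|v|\le1,\qquad v=\sgn X_0\ \text{ when }X_0\ne0,\qquad \E[vX_j]=m\te_j\ \text{ for all }j.
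\]
Define $\delta^\star=\delta^\star(p,\te)$ as the supremum of all $\delta\in(0,1)$ for which some $v\in\cC$ satisfies
\begin{equation}\label{eq:star}
(\E vZ)^2+m^2|\te|_2^2\,\big[1-(1-\delta)\gamma(\delta)\big]\ \ge\ \delta\,\E v^2 .
\end{equation}
Set $\delta^\star=0$ if there is no such $\delta$.

\begin{theorem}[Exact phase transition]\label{thm:main}
Assume A1--A3.
\begin{itemize}
\item[(i)] If $p<p^\star$, then $0<\delta^\star\le1-p$. For $\delta<\delta^\star$, whp $(P_\delta)$ has a unique solution, and it is a multiple of $a_N^{-1}$.
\item[(ii)] For every $p$ and every $\delta>\delta^\star$ there is $c>0$ such that whp the optimal value is at most $\|X\|_1-c$. No shifted and rescaled copy of $a_N^{-1}$ is then a solution. If $p>p^\star$, then $\delta^\star=0$.
\end{itemize}
\end{theorem}

In words, {\it the program needs $1/\delta^\star$ samples per tap, and no fewer will do}. The filter and the guess enter only through $\te$.

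\subsection{Main Result 2: The Shape of the Boundary}

For a perfect guess, deleting the bracket in \eqref{eq:star} gives the Donoho--Tanner threshold
\[
\delta_{DT}(p)=1-\min_{t\ge0}\big\{p(1+t^2)+(1-p)\E(|Z|-t)_+^2\big\}.
\]
This is the largest relative dimension of a Gaussian null space that basis pursuit tolerates at density $p$.

\begin{coro}[Gaussian universality fails]\label{cor:dt}
If $\te=\be_0$, then $\delta^\star>\delta_{DT}(p)$ for all $p$ sufficiently close to $1$.
\end{coro}

The first example in \cite{SD} is $a=(1,s,s^2,\dots)$ with $\ta=\be_0$, for which $p^\star=1-|s|$.

\begin{coro}[The boundary has a straight piece]\label{cor:flat}
In this example with $0<|s|<1$, choose $\delta_0>0$ with $\gamma(\delta_0)-1+\delta_0/(1-\delta_0)\le2s^4/\pi$. For every $\delta<\delta_0$, the transition occurs at exactly $p=1-|s|$.
\end{coro}

\subsection{Main Result 3: No Second Output on the Same Support}

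Let $\hat x$ be the unitary Fourier transform. The {\it symbol} of a filter $\psi$ is $\psi^\circ=\sqrt N\hat\psi$, so that $\widehat{\psi*X}=\psi^\circ\hX$.

\begin{theorem}\label{thm:null}
Let $p+\delta<1$. Uniformly over $\psi$ supported in $K_\delta$ with $\psi_0=0$,
\[
\|\psi^\circ\|_{3/2}+\|\psi*X\|_1\le O_P(1)\,\|(\psi*X)1_{S^c}\|_1 .
\]
\end{theorem}

Counting dimensions shows that this is false when $p+\delta>1$.

\section{Technical Overview and Proof Sketch}

\begin{itemize}
\item {\bf Change of variable.} With $\psi=a_N*w$, we minimize the $\ell_1$ norm over an affine slice of $V=\{\psi*X:{\rm supp}\,\psi\subset K_\delta\}$, up to a negligible change of window. Let $P$ project onto $V$, and let $P^\perp=I-P$.
\item {\bf Two Gaussian fields.} A certificate of optimality is a subgradient of the form $m\,\tau*u+P^\perp f/(1-\delta)$. Here $u$ is the least-squares output for a perfect guess. We show that $u$ is $X$ plus Gaussian noise of variance $\gamma-1$. For $f$ with no linear part, $P^\perp f/(1-\delta)$ is $f$ plus Gaussian noise of variance $\frac\delta{1-\delta}\E f^2$.
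\item {\bf The formula.} Decompose $v\in\cC$ orthogonally as $m(\tau*X)_0+cZ+f$. We may take $c\ge0$. Then \eqref{eq:star} is equivalent to
\begin{equation}\label{eq:S}
c^2\ \ge\ m^2|\tau|_2^2\,(\gamma(\delta)-1)+\frac{\delta}{1-\delta}\,\E f^2 ,
\end{equation}
which says that $cZ$ has room for both noises. A solution of \eqref{eq:S} yields an approximate certificate. If there is none, a separating hyperplane yields a descent direction.
\item {\bf From approximate to exact.} The certificate's error is small in $\|\cdot\|_3$ over frequencies, so Theorem~\ref{thm:null} absorbs it.
\item {\bf Excluding other null vectors.} The vector $X\in V$ is itself supported on $S$, so the proof of Theorem~\ref{thm:null} must tell $X$ apart from all competitors. We perturb $X$ twice, and show that any competing filter acts like a diagonal matrix modulo $V$. Shift invariance then makes it a scalar.
\end{itemize}

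\section{Conclusion}

Sparsity, initial accuracy and data length trade off along the surface $\delta=\delta^\star(p,\te)$, which separates exact recovery from failure. The theorem concerns circular convolution and filters that converge in $\ell_1$. We do not treat truncated convolution, filters whose energy stays spread over the whole window, or the critical surface itself. We have no closed form for $\gamma$, and we prove $\gamma(\delta)<1/(1-\delta)$ only for small $\delta$.

\section{Supplementary: Two Uniform Inequalities}

Let $\sigma_j=\be_j^\circ$. Let $\cB_\delta$ be the complex span of $\{\sigma_j:j\in K_\delta\}$, and let $\Pi=\Pi_\delta$ project onto it. Thus $\Gamma=\Pi|\hX|^2\Pi$ on $\cB_\delta$. Subspaces are complexified when convenient.

Given $B$, the vector $\hX$ is Gaussian. By Hoeffding's inequality, whp its conditional covariances differ from those of transformed white noise by $O(N^{-1/2}\log N)$. Call this event $\cE_0$. For such $B$:
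\begin{itemize}
\item the real parts of $\hX$ at boundedly many frequencies, distinct up to sign, have a bounded joint density;
\item the values at up to $N^{1/4}$ such frequencies, other than $0$ and $N/2$, are within $o(1)$ in total variation of independent standard complex Gaussians.
\end{itemize}
In particular, $\cE=\cE_0\cap\{\min|\hX|\ge N^{-2}\}$ holds whp.

\begin{lemma}[Sampling]\label{lem:samp}
For each $r<\infty$ there is a random weight $\rho(\omega)\le1$, with $\E[\rho(\omega)^{-r};\cE]\le C$ for all $\omega$, such that
\[
\|\rho\phi\|_q\le C\,\|\min(1,|\hX|)\,\phi\|_q\qquad(\phi\in\cB_\delta,\ q\ge1).
\]
The constants are uniform over $\delta\le1/2$.
\end{lemma}

\begin{lemma}\label{lem:maurey}
\begin{itemize}
\item[(a)] Uniformly over $\psi$ supported in $K_\delta$, $\|\psi^\circ\|_{3/2}\le O_P(1)\|\psi*X\|_1$.
\item[(b)] Uniformly over all $h$, $\|h\|_1\le O_P(1)(\|h1_{S^c}\|_1+\|\hat h\|_1)$.
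\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:samp}]
Take a Schwartz function $\varphi$ with $\varphi(0)=1$ and spectrum in $[-(1-\delta)/4,(1-\delta)/4]$. Put $\chi_j=(-1)^j\varphi(j)$. Multiplication by a polynomial $Q$ does not enlarge the spectrum, so Poisson summation gives
\begin{equation}\label{eq:stop}
\sum_{j\in\Z}\chi_jQ(j)\phi(\omega+j)=0\qquad(\phi\in\cB_\delta).
\end{equation}
Fix an even $\ell>2r$. Order the numbers $(1+|j|)^4|\hX(\omega+j)|$, $j\in\Z$. Let $T$ index the $\ell$ smallest, and let $\rho(\omega)$ be the minimum of $1$ and the next one. If $0\in T$, use \eqref{eq:stop} with $Q(j)=\prod_{t\in T\setminus0}(1-j/t)$, which satisfies $|Q(j)|\le(1+|j|)^\ell$. This gives
\[
\rho(\omega)|\phi(\omega)|\le C\sum_j(1+|j|)^{-2}\big(\min(1,|\hX|)\,|\phi|\big)(\omega+j).
\]
If $0\notin T$, the term $j=0$ already gives this bound. The norm inequality follows.

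On $\cE$, indices $|j|\ge N/2$ give numbers above $1$. So $\rho(\omega)\le s<1$ forces $|\hX(\omega+j)|\le s(1+|j|)^{-4}$ at $\ell/2$ frequencies that are distinct up to sign. A union bound shows that this has probability at most $Cs^{\ell/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maurey}]
Let $A$ be dyadic with $A_0\le A\le\sqrt N$, where $A_0$ is a large constant. Put $J=\lceil A^{1/100}\rceil$. Suppose $\|x\|_1\le1$, and let $x'$ be the forward or inverse transform of $x$. Then $|x'|\le\sqrt N$, and $x'$ is a convex combination of characters multiplied by $0,\pm2\sqrt N,\pm2i\sqrt N$. Average $\lceil NJ^8/A^2\rceil$ independent samples from this combination. By Hoeffding's inequality, some outcome $g$ satisfies
\begin{equation}\label{eq:net}
|x'-g|\le A/J^3\quad\text{outside at most }NA^{-2}\text{ coordinates}.
\end{equation}
The possible outcomes form a deterministic list of size at most $\exp(CNJ^9/A^2)$. Call $g$ {\it large} if $\#\{|g|>A\}\ge NJ^{20}/A^2$.

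(b) By Chernoff's bound, whp for all $A$ and all large $g$, a fraction at least $(1-p)/2$ of $\{|g|>A\}$ lies in $S^c$. For $\|\hat h\|_1=1$ we get
\[
\#\{|h|>2A\}\le C\#\{t\notin S:|h_t|>A/2\}+CNA^{-1.8}.
\]
Multiply by $A$ and sum.

(a) For each large $g$, fix $\Omega\subset\{|g|>A\}$ with $|\Omega|\ge\#\{|g|>A\}/(10J)$, such that the windows $[\omega-J,\omega+J]$, $\omega\in\Omega$, are disjoint and avoid $0$ and $N/2$. Call $\omega\in\Omega$ an {\it $i$-witness} if
\[
\min_{|j|\le J}|\hX(\omega+j)|\ge\frac iJ,\qquad
\Big|\sum_{|j|\le J}\chi_j\frac{g(\omega+j)}{\hX(\omega+j)}\Big|\ge\frac iJ\max_{|j|\le J}|\chi_jg(\omega+j)| .
\]
Condition on $B$ in $\cE_0$. The reciprocal of a standard complex Gaussian has a bounded density. So each $\omega$ is a $2$-witness with probability at least $1/2$, and with probability at least $1/3$ a quarter of $\Omega$ are $2$-witnesses. A $2$-witness remains a $1$-witness if its window of $\hX$ moves by $cJ^{-4}$. The map $G\mapsto\hX$ is $p^{-1/2}$-Lipschitz. By Gaussian isoperimetry, an eighth of $\Omega$ are $1$-witnesses, except with probability
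\[
C\exp(-c|\Omega|J^{-8})\le C\exp(-c'NJ^{11}/A^2).
\]
Hence this holds whp for all $A$ and all large $g$.

Let $h=\psi*X$ with $\|h\|_1=1$. Put $\phi=\psi^\circ=\hat h/\hX$, and choose $g$ for $\hat h$ by \eqref{eq:net}. Suppose $g$ is large. At a $1$-witness whose window has no exceptional coordinate,
\[
\Big|\sum_{|j|\le J}\chi_j\phi(\omega+j)\Big|\ge A/J-CA/J^2\ge1 .
\]
By \eqref{eq:stop}, $\sum_{|j|>J}|\chi_j\phi(\omega+j)|\ge1$ there. Since $\chi$ decays rapidly, this happens at no more than $NA^{-2}\|\phi\|_1$ frequencies. This bounds $|\Omega|$. Whether or not $g$ is large, we obtain
\[
\#\{|\hat h|>2A\}\le CNA^{-1.8}(1+\|\phi\|_1),\qquad\text{so}\qquad \|\hat h\|_{7/4}^{7/4}\le C(1+\|\phi\|_1).
\]
Lemma~\ref{lem:samp} and H\"older's inequality give $\|\phi\|_{3/2}\le O_P(1)\|\hat h\|_{7/4}$. Together these bounds give $\|\phi\|_{3/2}=O_P(1)$.
\end{proof}

\section{Supplementary: Gaussian Fields in Time and Frequency}

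\subsection{A Wick Formula}
Let $W_t\in\mathbb R^4$ be i.i.d.\ standard Gaussian vectors. Two coordinates determine $B_t$ and $G_t$. The other two are test noises $\xi_t,\xi_t'$. A {\it field} is a sequence, indexed by $N$, of real random vectors that are shift-equivariant functions of $W$. Put $\|z\|_*=\limsup_N(\E\|z\|_2^2)^{1/2}$.

For a tensor $A$, let $\cI(A)$ be its multiple Wiener--It\^o integral with respect to $W$. We use two facts from \cite{J}. First, $\cI(A)\cI(A')$ is the sum of the integrals of all contractions along partial matchings between the legs of $A$ and $A'$. Second, all moments of a Gaussian polynomial of bounded degree are controlled by the second moment (hypercontractivity).

Let $\|A\|_{\rm fl}$ be the largest operator norm of $A$ over all splittings of its legs into two nonempty groups. A linear map $U:\C^N\to(\C^{4N})^{\otimes n}$ defines a {\it term}, the random vector with coordinates $\cI(U\epsilon_i)$. Here $(\epsilon_i)$ is the time basis $(\be_t)$ or the Fourier basis $(\bbf_\omega)$. We call the term
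\begin{itemize}
\item {\it regular} if $\|U\|_{\rm fl}=O(1)$, viewing $U$ as a tensor with $n+1$ legs;
\item {\it diffuse} in a basis if it is regular, $n\ge2$, and $\max_i\|U\epsilon_i\|_{\rm fl}\to0$;
\item {\it admissible} in a basis if it is diffuse there, or regular with $n=1$.
\end{itemize}
Translating the index $i$ and conjugating preserve these properties.

\begin{lemma}\label{lem:wick}
Let $U_1,\dots,U_d$ be admissible in the basis $(\epsilon_i)$, and let $z_a=\cI(U_a\epsilon_i)$.
\begin{itemize}
\item[(a)] Up to an error that is $o(1)$ in $L^2$, uniformly in $i$,
\[
z_1\cdots z_d=\sum_{\text{partial pairings }\pi}\ \prod_{\{a,b\}\in\pi}\E[z_az_b]\ \ \cI\Big(\bigotimes_{a\text{ unpaired}}U_a\epsilon_i\Big).
\]
In particular, $z_1,\dots,z_d$ are asymptotically jointly Gaussian.
\item[(b)] If $d\ge2$, then $\|\sum_ix_i\bigotimes_aU_a\epsilon_i\|_{\rm fl}\le C\max_i|x_i|$. For bounded weights $w_i$, the term $\epsilon_i\mapsto w_i\bigotimes_aU_a\epsilon_i$ is diffuse in the other basis.
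\end{itemize}
\end{lemma}

\begin{proof}
(a) Multiply $\cI(A)$ by $\cI(A_1\otimes\dots\otimes A_n)$, where all tensors are among the $U_a\epsilon_i$, and consider a nonempty matching. If it covers only part of $A$, the contraction has norm $O(\|A\|_{\rm fl})$. If it covers a proper nonempty part of some $A_b$, the norm is $O(\|A_b\|_{\rm fl})$. If it matches all of $A$ with two or more whole factors, the norm is again $O(\|A\|_{\rm fl})$. All of these tend to zero. The remaining matchings pair $A$ with a single $A_b$, and sum to their covariance. Now induct on $d$, using hypercontractivity for the errors.

(b) Gluing two tensors along one leg is submultiplicative for $\|\cdot\|_{\rm fl}$. Indeed, given a splitting of the free legs, we can name the groups ``input'' and ``output'' so that the first tensor has an input leg and the second has an output leg. The glued map is then a composition of two flattenings, each tensored with an identity.

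The diagonal tensor $\sum_ix_i\epsilon_i^{\otimes d}$ has $\|\cdot\|_{\rm fl}=\max|x_i|$. Gluing the $U_a$ to it proves the bound. The same argument with $d+1$ legs proves regularity. Vectors of the other basis have entries of modulus $N^{-1/2}$, which proves diffuseness.
\end{proof}

Let $\cG$ be the class of fields that are $\|\cdot\|_*$-limits of finite sums of time-diffuse terms. Let $\cF$ be the same for frequency-admissible terms. By averaging, approximants may be taken real and equivariant. Fields in $\cG$ are asymptotically Gaussian at any finite set of sites. They are asymptotically independent of $W$ at those sites, because different chaos orders are orthogonal.

Fix $L$. Call a field $z$ {\it short} if its spectral density $\E|\hat z(\omega)|^2$ converges in $\|\cdot\|_1$ to $s_z(\omega/N)$, where $s_z$ is a trigonometric polynomial of degree at most $2L$. Then $s_z\le(4L+1)\|z\|_*^2$. Call $f$ {\it fresh} if it is short, lies in $\cF$, and $\|\E[\hat f\,\overline{\hX}]\|_1\to0$.

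\begin{lemma}\label{lem:fresh}
Let $z\in\cG$ be short with $\|z\|_*=1$. Let $f((W_j)_{|j|\le L},Z)$ be square integrable, uniformly Lipschitz in $Z$, and orthogonal to $1$, $Z$ and all $X_j$. Then $f_t=f((W_{t+j})_{|j|\le L},z_t)$ is fresh, with limiting variance $\E f^2$. This includes functions that do not involve $Z$. Also $X\in\cF$.
\end{lemma}

\begin{proof}
Replace $z$ by a finite sum of diffuse terms with unit variance, and truncate the Hermite expansion of $f$. The error in $\|\cdot\|_*$ is arbitrarily small. By Lemma~\ref{lem:wick}(a), what remains is a combination of coordinates of $W$ near $t$ and of terms $\cI(\bigotimes_aU_a\be_t)$ with at least two factors. By Lemma~\ref{lem:wick}(b), $f\in\cF$. The same argument applies to $X$.

Asymptotic Gaussianity at two sites shows that $\E f_0f_j$ converges for fixed $j$, and tends to zero uniformly over $|j|>2L$. It also shows that $\max_j|\E f_0X_j|\to0$. We must pass from covariances to spectra.

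The covariance sequences of the approximants are bounded in $\ell_1$. For the terms of order one this is clear. For two product terms, choose signs $x_j$. Lemma~\ref{lem:wick}(b) bounds the flattenings of $\sum_jx_j\bigotimes_aU'_a\be_j$, and hence its inner product with any permutation of the product tensor $\bigotimes_aU_a\be_0$.

Let $s$ be either spectral density minus its claimed limit. Its Fourier coefficients tend to zero uniformly. For each $\eps$, it is within $\eps$ in $\|\cdot\|_1$ of some $s'$ whose Fourier coefficients are bounded in $\ell_1$. So $s$ is asymptotically orthogonal to every polynomial in $s'$ and $\overline{s'}$. Since $s'$ is bounded, the same holds for $s'/(|s'|+\eps)$. Therefore $\|s'\|_1\le2\eps+o(1)$, and $\|s\|_1\to0$.
\end{proof}

\subsection{Higher Moments}
Call a random vector $z$, a function of $(B,G)$, {\it tame} if $\E\|z\|_q^q$ and $N^{-1}\E\tr|\nabla_Gz|^q$ are bounded in $N$ for every $q$. By H\"older's inequality for Schatten norms, tameness is preserved by sums, translations, coordinatewise products, and smooth coordinatewise maps with bounded derivatives. It is preserved by $\Pi$, since M.~Riesz's theorem \cite{Zy} bounds $\Pi$ on $\|\cdot\|_q$, $1<q<\infty$, uniformly in $N$ and the window.

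If $z$ is tame and odd in $G$, then its forward and inverse transforms are tame. Indeed, each coordinate $z'_i$ of the transform has mean zero given $B$. The Gaussian Poincar\'e inequality \cite{P} gives $\E|z_i'|^q\le C_q\E|\nabla z_i'|_2^q$. For $q\ge2$, $\sum_i|\nabla z'_i|_2^q\le\tr|\nabla z|^q$.

\section{Supplementary: The Projector and the Constant $\gamma$}

\subsection{A Tame Substitute for $P$}
For $0<\theta<1$, define
\[
y=\frac{\hX}{\sqrt{1+\theta^2|\hX|^2}},\quad M=y\Pi,\quad\Gamma_\theta=M^*M,\quad
\pi_\theta(x)=\frac{1-(1-\theta^2x)^{\lceil\theta^{-4}\rceil}}{x}.
\]
Let $\Lambda$ act on Fourier transforms as $M\pi_\theta(\Gamma_\theta)M^*$. It is a polynomial in $y\Pi\bar y$, so it preserves odd tame fields. On $[0,\theta^{-2}]$ we have $0\le1-x\pi_\theta(x)\le e^{-x/\theta^2}$. Consequently
\begin{equation}\label{eq:basic}
0\preceq\Lambda\preceq I,\qquad\|M^*(I-\Lambda)\|_{\rm op}\le\theta,\qquad|\hX-y|\le\theta|\hX||y| .
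\end{equation}
Lemma~\ref{lem:samp} and eigenvalue interlacing give $N^{-1}\E[\tr\Gamma_\theta^{-q};\cE]\le C_q$, uniformly in $\theta$. Also $\Gamma\succeq\Gamma_\theta$. By the resolvent identity and H\"older's inequality, in each normalized Schatten norm of finite order,
\begin{equation}\label{eq:schatten}
\pi_\theta(\Gamma_\theta)-\Gamma^{-1}=\theta\,O_P(1),\qquad\Lambda-P=\theta\,O_P(1),
\end{equation}
with bounds uniform in $\theta$.

For $\eps>0$ with $\eps<\delta$ and $\delta+2\eps<1$, define a symbol and a field by
\[
\phi_*=\avg_{j\in K_\eps}\sigma_{-j}\,\pi_\theta(\Gamma_\theta)\sigma_j\ \in\cB_{\delta+\eps},\qquad\hat u=y\phi_* .
\]
The field $u$ is odd and tame. Averaging over $j$ is what gives it moment bounds uniform in $\theta$.

\begin{lemma}\label{lem:proj}
There are constants $d_\theta,b_\theta,\alpha,\bar\gamma_\theta$ with the following properties, where $f$ is any fresh field.
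\begin{itemize}
\item[(a)] The field $z=(\Lambda-d_\theta)f$ lies in $\cG$ and is short, with $s_z=b_\theta^2s_f$. As $\theta\to0$, $d_\theta\to\delta$ and $b_\theta^2\to\delta(1-\delta)$.
\item[(b)] $u=\alpha X+g$, where $\alpha=1+O(\theta)$. The field $g$ lies in $\cG$, has constant limiting spectral density, and satisfies $\|g\|_*^2\le\bar\gamma_\theta-\alpha^2$. Its cross-spectrum with $z$ tends to zero in $\|\cdot\|_1$.
\item[(c)] For fixed $j$, in probability, $\langle\phi_*,\sigma_j\rangle\to\bar\gamma_\theta1_{j=0}$ and $\langle\pi_\theta(\Gamma_\theta)M^*\hat f,\sigma_j\rangle\to0$. The constant $\bar\gamma_\theta$ does not depend on $p$.
\item[(d)] $\|\Pi_{\delta-\eps}(\bar y\hat u)-1\|_*\le C\theta$ and $\limsup\E\|\hat u\|_q^q\le C_q$. If $f$ is odd and tame, then
\[
\limsup\E\big(\|\hat f\|_q^q+\|\widehat{\Lambda f}\|_q^q\big)\le C_{q,L}\|f\|_*^q .
\]
These constants do not depend on $\theta$.
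\end{itemize}
\end{lemma}

\begin{proof}
{\it Local limit.} By equivariance, Fourier coefficients at frequencies distinct up to sign are uncorrelated. Apply Lemma~\ref{lem:wick} to approximants of $X$ and $f$. For fixed $J$, it shows that
\[
(\hX(\omega+j),\hat f(\omega+j))_{|j|\le J}\quad\text{approaches}\quad(\zeta_j,\,s_f(\omega/N)^{1/2}\zeta_j')_{|j|\le J},
\]
where $\zeta_j,\zeta_j'$ are independent standard complex Gaussians. The squared Wasserstein distance, averaged over $\omega$, tends to zero. Windows at two generic frequencies are asymptotically independent.

{\it Banding.} Replace the finitely many factors $\Pi$ in $\Lambda f$, one after another, by Fej\'er means. A Fej\'er mean multiplies $\sigma_l$ by the $J$-th Fej\'er mean of $1_{[-\delta/2,\delta/2]}$ at $l/N$. It is a positive contraction that couples frequencies at distance at most $J$.

At each stage the vector $x$ being projected is a continuous function, of linear growth, of a bounded window. Consider the measure on the circle with mass $\E|\langle x,\sigma_l\rangle|^2$ at $l/N$. By the local limit, its Fourier coefficients converge, and their limits are constant at large indices. The limiting measure is therefore an atom at $0$ plus a bounded density. So the replacement error tends to zero as $J\to\infty$.

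The same argument treats $\pi_\theta(\Gamma_\theta)M^*\hat f$. It also treats $\phi_*$, because $\sigma_{-j}\pi_\theta(\Gamma_\theta)\sigma_j$ is the vector $\pi_\theta(\Gamma_\theta)1$ for the window $K_\delta-j$. The endpoints of these windows stay away from $0$, so the errors are uniform in $j$. Thus, with arbitrarily small error,
\[
\widehat{\Lambda f}(\omega)\approx\sum_j\lambda_j\hat f(\omega+j),\qquad\phi_*(\omega)\approx\Phi ,
\]
where $\lambda_j$ and $\Phi$ are bounded continuous functions of a window of $\hX$. Here $\Phi$ depends only on moduli, and $\lambda_j$ is $y(\omega)\bar y(\omega+j)$ times a function of moduli for $j\neq0$. Also $\sum_j|\lambda_j|^2\le4$. The law of large numbers now gives (c).

{\it Gaussianity in time.} Under the limit law, $\E\lambda_j=0$ for $j\ne0$. Hence the two variables
\[
\sum_j\lambda_j\zeta'_j-(\E\lambda_0)\zeta_0',\qquad y_0\Phi-\E[\bar\zeta_0y_0\Phi]\,\zeta_0,\qquad\text{where } y_0=\zeta_0/\sqrt{1+\theta^2|\zeta_0|^2},
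\]
are orthogonal to each other and to all affine functions of $\zeta,\zeta'$ and their conjugates. Approximate the functions of $\zeta$ in $L^4$ by polynomials, keeping the orthogonality to affine functions. Then replace $X$ and $f$ by approximants, with that of $X$ of unit variance, and expand by Lemma~\ref{lem:wick}(a).

The terms with at most one unpaired factor vanish at the limiting covariances. They are small in mean square, because the covariances are close to their limits and $f$ enters linearly. All other terms are time-diffuse by Lemma~\ref{lem:wick}(b). This gives membership in $\cG$, and the local limit gives the spectra.

Taking $f=\xi$ identifies $d_\theta=\lim N^{-1}\E\tr\Lambda$ and $d_\theta^2+b_\theta^2=\lim N^{-1}\E\tr\Lambda^2$. Their limits as $\theta\to0$ follow from \eqref{eq:schatten}.

{\it Bounds.} Since $x\pi_\theta(x)\le1$, convexity gives $\|u\|_2^2\le\langle\phi_*,1\rangle$. This bounds $\|g\|_*$. By Cauchy--Schwarz and orthonormality of the $\sigma_j$,
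\[
|\hat u(\omega)|^2\le\frac N{|K_\eps|}\big(M\pi_\theta(\Gamma_\theta)^2M^*\big)_{\omega\omega},\qquad\text{so}\qquad\|\hat u\|_{2q}^{2q}\le\frac CN\tr\pi_\theta(\Gamma_\theta)^q .
\]
Similarly, $\|\Pi_{\delta-\eps}(\bar y\hat u)-1\|_2^2\le CN^{-1}\tr e^{-2\Gamma_\theta/\theta^2}$. Both right sides are bounded for fixed $\theta$, so $\cE^c$ is negligible. The negative moments of $\Gamma_\theta$ give the first two bounds in (d), and these give $\alpha=1+O(\theta)$.

Finally, the limit laws of $\hat f$ and of the banded $\widehat{\Lambda f}$ are conditionally Gaussian with variance at most $4s_f$. Tameness supplies uniform integrability, which proves the rest of (d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gamma}}
By \eqref{eq:schatten} and Lemma~\ref{lem:proj}(c), $\avg_{j\in K_\eps}(\Gamma^{-1})_{jj}$ converges in probability to $\bar\gamma(\delta,\eps)=\lim_{\theta\to0}\bar\gamma_\theta$. Write $\gamma_N(\delta)=(\Gamma^{-1})_{00}$. A diagonal entry of the inverse increases with the window, so this average lies between $\gamma_N(\delta-\eps)$ and $\gamma_N(\delta+\eps)$. Put $\gamma(\delta)=\sup\{\bar\gamma(\delta',\eps'):\delta'+\eps'<\delta\}$. Then
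\begin{equation}\label{eq:sandwich}
\gamma(\delta-\eps)\le\bar\gamma(\delta,\eps)\le\gamma(\delta+2\eps),
\end{equation}
and $\gamma_N\to\gamma$ at continuity points. Also $\gamma\ge1$, since $\gamma_N\ge1/\Gamma_{00}$.

For the expansion take $p=1$ and $A=\Gamma-I$. The joint cumulant of $b\ge2$ entries of $A$ at lags $l_1,\dots,l_b$ is
\[
\tfrac12(b-1)!\,N^{1-b}\,\#\{\text{choices of signs with }\textstyle\sum\pm l_i\equiv0\}.
\]
Expand $\E(A^n)_{00}$ over closed paths from $0$ in $K_\delta$, and over partitions of their steps into blocks of size at least two. Unequal signs within a block impose an extra linear constraint and are negligible. For small $\delta$, a partition $\pi$ contributes $\prod_{\beta\in\pi}(|\beta|-1)!$ times the volume of the paths whose steps sum to zero in each block. This volume is proportional to $\delta^{n-|\pi|}$. The limits for $n=1,\dots,6$ are
\[
0,\quad\delta,\quad2\delta^2,\quad(1+1+\tfrac34)\delta^2+O(\delta^3),\quad O(\delta^3),\quad O(\delta^3).
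\]
The $\frac34$ comes from the crossing pairing, whose paths are $0,x,x+x',x',0$.

Now $\Gamma^{-1}=\sum_{n\le5}(-A)^n+A^3\Gamma^{-1}A^3$. The polynomial part has bounded second moments at $(0,0)$. By Lemma~\ref{lem:samp}, the remainder there lies between $0$ and $C\|\rho^{-1}A^31\|_2^2$. By Cauchy--Schwarz and hypercontractivity at each frequency, its expectation on $\cE$ is at most $C\E(A^6)_{00}$, whose limit is $O(\delta^3)$. Hence $\gamma=1+\delta-2\delta^2+\frac{11}4\delta^2+O(\delta^3)$. \qed

\subsection{The Position of $V$ Relative to the Support}
Let $P_H$ denote restriction to a set $H$ of sites, and put $D=P_S$. When $p+\delta<1$, define
\[
c_0=\tfrac12\big(\sqrt{(1-p)(1-\delta)}-\sqrt{p\delta}\big)^2,\qquad\Theta=\max(DP^\perp D,c_0)^{-1}DP^\perp .
\]
Then $\|\Theta\|_{\rm op}\le1/c_0$ and $\Theta=D\Theta=\Theta P^\perp$.

\begin{lemma}\label{lem:free}
\begin{itemize}
\item[(a)] The rank of $\Theta D-D$ is $o_P(N)$.
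\item[(b)] $N^{-1}\sum_\omega|\Theta\bbf_\omega|_\infty^2\to0$ in probability.
\item[(c)] For any $\delta<1$, and in either basis, the reciprocal of a uniformly chosen diagonal entry of $P^\perp$ is $O_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:fresh}, $\xi$, $(D-p)\xi$ and $(D-p)z$ are fresh whenever $z\in\cG$ is short. By Lemma~\ref{lem:proj}, an alternating word in $\Lambda-d_\theta$ and $D-p$ sends $\xi$ to $(D-p)\xi$, $z$ or $(D-p)z$, for some such $z$. Each is asymptotically orthogonal to $\xi$. So the word has vanishing expected normalized trace. Letting $\theta\to0$ shows that $P$ and $D$ are asymptotically free. For free projections of traces $p$ and $1-\delta>p$, the compression $DP^\perp D$ has spectrum in $[2c_0,1]$ on the range of $D$ \cite{VDN}.

(b) We can approximate $\Theta$ in normalized Frobenius norm by combinations of these words. So $\Theta\xi$ is a $\|\cdot\|_*$-limit of equivariant polynomial fields. Projecting these onto functions linear in $\xi$ gives matrices $\Theta_0$ with polynomial entries, for which $N^{-1}\E\|\Theta-\Theta_0\|_F^2$ is arbitrarily small. Equivariance gives $\E|(\Theta_0\bbf_\omega)_t|^2=N^{-1}\E|\Theta_0\bbf_\omega|_2^2$. Hypercontractivity then gives $\E|\Theta_0\bbf_\omega|_\infty^2\le CN^{-1/2}\E|\Theta_0\bbf_\omega|_2^2$, which proves (b).

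(c) Let $\Psi=\Lambda-d_\theta$. Then $\E\Psi_{00}^2=\E[(\Psi\xi)_0\xi_0(\Psi\xi')_0\xi_0']\to0$, because $\Psi\xi,\Psi\xi'\in\cG$. So the time diagonal of $P^\perp$ tends to $1-\delta$ in mean square. In frequency, \eqref{eq:stop} gives a vector orthogonal to $V$ with entries $\overline{\chi_j/\hX(\omega+j)}$, periodized. Its norm is $O_P(1)$, since $\E[|\hX(\omega)|^{-1/2};\cE]\le C$. The reciprocal of its entry at $\omega$ is also $O_P(1)$.
\end{proof}

\section{Supplementary: Proof of Theorem~\ref{thm:null}}

Suppose the theorem fails. Along a subsequence we can choose $\psi=\psi(X)$, with $\phi=\psi^\circ$ and $h=\psi*X$, such that
\[
\psi_0=0,\qquad\|\phi\|_{3/2}+\|h\|_1\le1,\qquad\|h1_{S^c}\|_1\to0,
\]
and equality holds in the middle with probability bounded below. We will show that $\phi\to0$ in measure. Then $\|\hat h\|_1\le\|\hX\|_5\|\phi\|_{5/4}\to0$. Lemma~\ref{lem:maurey}(b) gives $\|h\|_1\to0$, and Lemma~\ref{lem:maurey}(a) gives $\|\phi\|_{3/2}\to0$. This is a contradiction.

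Let $C_\phi$ be convolution with symbol $\phi$. For a matrix $A$, let $[A]$ be the infimum of $s$ such that at most $sN$ singular values exceed $s$. This is subadditive. For a vector $x$, put $[x]=[{\rm diag}\,x]$. Write $A\approx A'$ if $[A-A']\to0$ in probability. Call $A$ {\it tight} if a uniformly chosen singular value is $O_P(1)$. Multiplication by tight matrices preserves $\approx$, and $C_\phi$ is tight. Below, $o_\eta(1)$ tends to zero in probability when first $N\to\infty$ and then $\eta\to0$.

\paragraph{Step 0: a nearby signal predicts $\phi$.}
Let $X'$ be a multiple of a Bernoulli--Gaussian signal with density near $p$ and support containing $S$. Suppose $\limsup\E\|\hX-\hX'\|_q^q\le C_q\eta^{q/2}$ for all $q$. Primes mark objects built from $X'$. We claim the following, outside an event of probability $o_\eta(1)$.
\begin{itemize}
\item[(i)] $P-P'$ has at most $\eta^2N$ singular values above $\eta^{0.4}$.
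\item[(ii)] $X'$ determines a list of at most $\exp(\eta^{1.3}N)$ pairs $(\phi^0,\Omega)$, one of which satisfies
\[
|\Omega|=o_\eta(1)N,\qquad|\phi^0|\le\eta^{-0.04},\qquad\|(\phi-\phi^0)1_{\Omega^c}\|_2\le C\eta^{0.15}.
\]
\end{itemize}

For (i), consider the symbols $\phi'\in\cB_\delta$ that vanish wherever $\rho<\eta^{0.04}$ or $|\hX-\hX'|>\eta^{0.46}$. By Markov's inequality for $100$th moments, they form a subspace of codimension at most $\eta^3N$. On it, Lemma~\ref{lem:samp} gives $\|(\hX-\hX')\phi'\|_2\le C\eta^{0.42}\|\hX\phi'\|_2$. This proves (i).

For (ii), H\"older's inequality gives $\|\phi(\hX'-\hX)\|_{1.4}\le\|\hX'-\hX\|_{21}\le\eta^{0.49}$. At most $\eta^{1.4}N$ entries of this vector exceed $\eta^{-0.51}$, and the rest has $\|\cdot\|_2\le\eta^{0.19}$. Also $[h1_{S^c}]\to0$. So $h'=\psi*X'$ can be written as $Dh+z+r$. Here $\|r\|_2\le2\eta^{0.19}$, and $z$ lies in a space $\cZ$ spanned by at most $2\eta^{1.4}N$ of the vectors $\be_t,\bbf_\omega$. Since $\Theta'h'=0$,
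\[
h'=(D'-\Theta'D')Dh+(I-\Theta')(z+r)=z'+r',\qquad\|r'\|_2\le C\eta^{0.19},
\]
where $z'\in{\rm range}(D'-\Theta'D')+(I-\Theta')\cZ$. By Lemma~\ref{lem:free}(a), this space has dimension at most $3\eta^{1.4}N$.

Round the real and imaginary parts of $\hat z'/\hX'$ to the grid $\eta\Z\cap[-1/\eta,1/\eta]$. The result is determined by a face of an arrangement of $CN/\eta^2$ hyperplanes in real dimension $d=\lceil6\eta^{1.4}N\rceil$. There are at most $(CN/(\eta^2d))^d$ faces. Counting also the choices of $\cZ$ gives at most $\exp(\eta^{1.3}N)$ results.

Let $\Omega$ be the set where the rounded value exceeds $\eta^{-0.04}$ in modulus or $|\hX'|<\eta^{0.04}$. Let $\phi^0$ be the rounded value off $\Omega$, and zero on $\Omega$. Since $\phi=(\hat z'+\hat r')/\hX'$ and $\|\phi\|_{3/2}\le1$, this pair satisfies (ii).

\paragraph{Step 1: perturb the amplitudes.}
Write $X=\sqrt{1-\eta}\,X'+\sqrt\eta\,X''$, where $X'$ and $X''$ are independent copies given $B$. Let $Q=P'^\perp(I-\Theta')$. It annihilates $\psi*X'$, and $QD$ has rank $o_P(N)$. Hence
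\[
\sqrt\eta\,QC_\phi X''=QDh+Q(h1_{S^c}).
\]
For the pair in (ii), $[(\phi-\phi^0)\hX'']=o_\eta(1)$. So $QC_{\phi^0}X''$ is within $o_\eta(1)$, in $\|\cdot\|_2$, of ${\rm range}(QD)+Q\cZ$. Here $\cZ$ is spanned by $o_\eta(1)N$ of the vectors $\be_t,\bbf_\omega$.

Fix $s>0$, and condition on $X'$. Suppose a list element has $[QC_{\phi^0}D]>s$. After projecting off a fixed space of dimension at most $sN/2$, this matrix keeps $sN/2$ singular values above $s$. So the Gaussian vector $QC_{\phi^0}X''$ is at distance at least $c(s)$ from that space, except with probability $e^{-c(s)N}$. For small $\eta$ this survives a union bound over the list and over $\cZ$. Therefore $[QC_\phi D]=o_\eta(1)$.

Use (i), and let $\eta\to0$ slowly with $N$. We obtain a bounded matrix $\Theta_1=D\Theta_1$ such that
\begin{equation}\label{eq:step1}
P^\perp C_\phi D\approx P^\perp R,\qquad R=\Theta_1C_\phi D .
\end{equation}

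\paragraph{Step 2: perturb the support.}
Let $H$ be an independent, uniformly random subset of $\Z_N$. We claim that $P_{H^c}RP_H\approx0$.

Take a new $X'$, of density $p/(1-\eta)$, by adding independent spikes to $X$ on a set $T\subset S^c$. Given $X'$, each site of its support lies in $T$ independently with probability $\eta$. We have $\Theta'=\Theta'P^\perp+\Theta'(P-P')$ and $\Theta'R\approx R$. So \eqref{eq:step1} gives
\begin{equation}\label{eq:step2}
\Theta'C_\phi D\approx R+\Theta'(P-P')(I-\Theta_1)C_\phi D .
\end{equation}
For each listed pair, let $E$ project onto the vectors supported in $S\cap H$ whose transform vanishes on $\Omega$. Put $R_0=P_{H^c}\Theta'C_{\phi^0}E$. This matrix does not depend on $T\setminus H$, and its range is supported in ${\rm supp}\,X'\setminus H$.

Suppose $[R_0]>s$. Then $R_0R_0^*\succeq s^2E_0$ for a projector $E_0$ of rank at least $sN$ whose range lies in that of $R_0$. By Chernoff's bound, $\tr P_TE_0\ge\eta sN/2$, except with probability $e^{-\eta sN/8}$. The eigenvalues of $P_TE_0P_T$ are at most one, so
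\begin{equation}\label{eq:far}
\|P_TR_0-A\|_F^2\ge s^3\eta N/4\qquad\text{whenever }{\rm rank}\,A\le\eta sN/4 .
\end{equation}
For small $\eta$, whp this holds for every listed pair with $[R_0]>s$.

Now take the pair in (ii), and put $\phi^1=(\phi-\phi^0)1_{\Omega^c}$. Then $C_\phi E=(C_{\phi^0}+C_{\phi^1})E$ and $P_TR=0$. By \eqref{eq:step2},
\[
P_TR_0\approx P_{T\setminus H}\Theta'(P-P')(I-\Theta_1)(C_{\phi^0}+C_{\phi^1})E-P_{T\setminus H}\Theta'C_{\phi^1}E .
\]
By (i), after a change of rank $\eta^2N$, the first term has squared Frobenius norm at most
\[
C\eta^{0.8}\big(\eta^{-0.08}|T|+\eta^{0.3}N\big)\le C\eta^{1.1}N .
\]
By Lemma~\ref{lem:free}(b) and Chebyshev's inequality, $|P_T\Theta'\bbf_\omega|_2^2\le C\eta$ at all but $o_P(N)$ frequencies. So after a change of rank $o_P(N)$, the second term has squared Frobenius norm at most $C\eta^{1.3}N$.

For small $\eta$ these bounds contradict \eqref{eq:far}. Thus $[R_0]=o_\eta(1)$. By (i), (ii) and \eqref{eq:step2}, $[R_0-P_{H^c}RP_H]=o_\eta(1)$. The claim follows.

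\paragraph{Step 3: the filter is a scalar.}
Since $H$ and $H^c$ have the same law, $RP_H\approx P_HR$. The same holds for each Hermitian part $R_1$ of $R=R_1+iR_2$, and hence for the contraction $U=(R_1+i)^{-1}$. Now
\[
\E_H\|UP_H-P_HU\|_F^2=\tfrac12\sum_{t\ne t'}|U_{tt'}|^2 ,
\]
so $U$ is $\approx$ its diagonal part. As $R_1$ is tight, inverting shows that $R_1$ is $\approx$ a diagonal matrix. The same holds for $R_2$. By \eqref{eq:step1}, $P^\perp(C_\phi-\Delta)D\approx0$ for some diagonal $\Delta$.

Let $\widetilde P$ be the projector for a window $\delta+2\eps<1$. Its range contains every shift of $V$ by $|j|\le\eps N$. Let a superscript $(j)$ denote conjugation by that shift. Then
\begin{equation}\label{eq:shift}
\widetilde P^\perp(C_\phi-\Delta^{(j)})D^{(j)}\approx0\qquad\text{uniformly in }|j|\le\eps N .
\end{equation}

We may cancel $\widetilde P^\perp$ from $\widetilde P^\perp A\approx0$ when $A$ is diagonal in either basis. Indeed, the diagonal entries of $\widetilde P^\perp$ sum to $o_P(N)$ over the set where $|A_{ii}|>s$. By Lemma~\ref{lem:free}(c), this set has size $o_P(N)$.

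Subtracting the cases $0$ and $j$ of \eqref{eq:shift} and cancelling gives $(\Delta-\Delta^{(j)})DD^{(j)}\approx0$, uniformly in $j$. So on an arc of length $\eps N$, all but $o_P(N^2)$ pairs of sites of $S$ carry nearly equal values of $\Delta$. Cover $\Z_N$ by finitely many overlapping arcs. Since $S$ has density $p$ in each overlap, $\Delta D\approx c_*D$ for a random scalar $c_*$.

Thus $\widetilde P^\perp(C_\phi-c_*)D^{(j)}\approx0$ for each fixed $j$. The first $J$ shifts of $S$ miss a fraction $(1-p)^J+o_P(1)$ of the sites, so $\widetilde P^\perp(C_\phi-c_*)\approx0$. Cancelling again gives $[\phi-c_*]\to0$. Finally, $\phi$ has mean $\psi_0=0$ and $\|\phi\|_{3/2}\le1$, so $c_*\to0$. \qed

\section{Supplementary: Proof of the Phase Transition}

\subsection{Realizing a One-Site Function}
Let $F((B_j,G_j)_{|j|\le L},Z)$ be bounded, odd in $(G,Z)$, and smooth with bounded derivatives. Assume $\E_ZF\not\equiv0$. Call such an $F$ {\it nice}. Decompose it orthogonally as $(\beta*X)_0+cZ+f$, and suppose $c\ge0$. Put
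\[
F_s=\E_{Z'}F(\cdot,sZ+\sqrt{1-s^2}Z'),\qquad0\le s\le1,
\]
where $Z'$ is an independent copy of $Z$.

\begin{lemma}\label{lem:real}
Let $(\Lambda',d)$ be $(\Lambda,d_\theta)$ or $(I-\Lambda,1-d_\theta)$, and let $\beta'$ be supported in $[-L,L]$. Suppose
\begin{equation}\label{eq:room}
c^2\ge|\beta'|_2^2\|g\|_*^2+(b_\theta/d)^2\E f^2 .
\end{equation}
Then for each $n$ there are $s\in(0,1]$ and short fields $z^1,\dots,z^n\in\cG$ of unit variance such that the field $\bar F_t=n^{-1}\sum_iF_s((B_{t+j},G_{t+j})_j,z_t^i)$ satisfies
\[
\bar F=\beta*X+\beta'*g+\Lambda'\bar f/d+e .
\]
Here $\bar f$ is an average of fresh fields. For every $q$, the $q$-th moments of $\|\hat{\bar f}\|_q$, $\|\widehat{\Lambda\bar f}\|_q$ and $n\|\hat e\|_q$ are asymptotically bounded, uniformly in $n$ and small $\theta$.
\end{lemma}

\begin{proof}
At $s=0$ the coefficient $c$ vanishes. The part $f$ does not, because $\E_ZF$ is bounded and nonzero. By continuity, \eqref{eq:room} is an equality for some $F_s$ with $s>0$. Use $c$ and $f$ for this function.

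Let $z^1$ be the normalized field $(\Lambda-d_\theta)((1-B)G)$. Given $z^i$, define $f^i$ as in Lemma~\ref{lem:fresh}, and set
\[
cz^{i+1}=\beta'*g+(\Lambda'-d)f^i/d .
\]
By induction and Lemmas~\ref{lem:fresh} and~\ref{lem:proj}, every $z^i$ is a short, odd, tame field in $\cG$ with unit variance. Moreover,
\[
\beta*X+cz^i+f^i=\beta*X+\beta'*g+\Lambda'f^i/d+c(z^i-z^{i+1}).
\]
Average over $i$. The last term telescopes to $e=c(z^1-z^{n+1})/n$. Lemma~\ref{lem:proj}(d) gives the bounds.
\end{proof}

\subsection{The Scalar Problem}
Consider the functional $\sum_{j\ne0}\beta_jX_j\mapsto m\,\beta\cdot\te/(1-p)$ on a subspace of $L^1$. Its norm is $p/((1-p){\rm val})$. So $\cC$ is empty if $p>p^\star$. If $p<p^\star$, the Hahn--Banach theorem gives $v^0\in\cC$, independent of $Z$, with $\sup_{X_0=0}|v^0|<1$. Adding a small multiple of $1_{X_0=0}\sgn Z$ and using $\gamma(0+)=1$ shows that $\delta^\star>0$.

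For $v\in\cC$ we have $f\ne0$, since $v$ is bounded and nonzero. So the right side of \eqref{eq:S} is positive and strictly increasing in $\delta$. Also $\E[f(B_0-p)Z]=-pc$, which gives $\E f^2\ge c^2p/(1-p)$. Hence \eqref{eq:S} forces $\delta\le1-p$.

We rescale $\ta$ by $1+o(1)$ so that $a_N^{-1}$ is feasible. With $\psi=a_N*w$, the constraint reads $\tau_N\cdot\psi=1$, where $\tau_N\to\tau$ in $\ell_1$. We will use $|\psi|_\infty\le\|\psi^\circ\|_1$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Choose $\delta<\delta_0<\delta_1-\eps$ and $\delta_1+2\eps<\delta^\star$. Build $\Lambda$ and $u$ with the window $\delta_1$, and put $\bar\gamma=\bar\gamma(\delta_1,\eps)$. By \eqref{eq:sandwich}, some $v\in\cC$ satisfies
\[
c^2>m^2|\tau|_2^2(\bar\gamma-1)+\frac{\delta_1}{1-\delta_1}\E f^2 .
\]
Mix in a little of $v^0$, so that $|v|\le1-\kappa$ on $\{X_0=0\}$ for some $\kappa>0$. Then replace $v$ by its odd part.

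Fix $\eps'>0$. Condition $v$ on $Z$ and the sites $|j|\le L$, with $L$ large. Then apply a little Ornstein--Uhlenbeck smoothing in $(G,Z)$. This gives a nice $F$ that satisfies the same strict inequality, with $|\beta|_2\le m|\tau|_2$ and $|\beta-m\tau|_1\le\eps'$. On $\{B_0=0\}$ we have $|F|\le1-\kappa$. On $\{B_0=1\}$, $F$ is a function of $G_0$ within $\eps'$ of $\sgn G_0$ in $L^2$.

For small $\theta$, Lemma~\ref{lem:real} applies with $\Lambda'=I-\Lambda$ and $\beta'=\beta/\alpha$. It gives
\[
\bar F=\beta*u/\alpha+(I-\Lambda)\bar f/(1-d_\theta)+e .
\]
By \eqref{eq:basic} and Lemma~\ref{lem:proj}(d), the vector $\Pi_{\delta_0}(\overline{\hX}\hat{\bar F})-\beta^\circ$ is $O(\theta+1/n)$ in mean square. Its fourth moment is bounded uniformly in $\theta$ and $n$. By interpolation, it is as small as we wish in $\|\cdot\|_3$.

Let $v_N$ equal $\sgn X$ on $S$ and $\bar F$ off $S$. The difference $v_N-\bar F$ has i.i.d.\ bounded symmetric entries of variance at most $\eps'^2$. By Khintchine's inequality, its transform is $O(\eps')$ in $\|\cdot\|_6$. Taking $\theta$ small and $n$ large, we obtain
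\begin{equation}\label{eq:cert}
\langle v_N,\psi*X\rangle=m\,\tau\cdot\psi+\langle\varrho,\psi^\circ\rangle\quad({\rm supp}\,\psi\subset K_{\delta_0}),\qquad\limsup\E\|\varrho\|_3\le C\eps' .
\end{equation}
Here $C$ does not depend on $\eps'$.

Let $w\ne a_N^{-1}$ be feasible. Truncate $a_N$ to $K_{\delta_0-\delta}$, and let $\psi$ be the convolution of the truncated filter with $w-a_N^{-1}$. Then $\psi$ is nonzero and supported in $K_{\delta_0}$. Also
\[
a_N*w-\be_0=\psi+\iota*\psi
\]
for a deterministic filter $\iota$ with $|\iota|_1\to0$. Put $h=\psi*X$. It follows that $\|w*Y-X-h\|_1\le o(1)\|h\|_1$ and $|\tau\cdot\psi|\le o(1)\|\psi^\circ\|_1$.

Since $\delta_0<1-p$, Theorem~\ref{thm:null} applies to $\psi-\psi_0\be_0$. Moreover $|\psi_0|\le C(|\tau\cdot\psi|+\|\psi^\circ-\psi_0\|_1)$. Therefore
\[
\|\psi^\circ\|_{3/2}+\|h\|_1\le C_N\|h1_{S^c}\|_1 ,
\]
where $C_N=O_P(1)$ depends on neither $w$ nor $\eps'$. Convexity and \eqref{eq:cert} now give
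\begin{align*}
\|w*Y\|_1-\|X\|_1&\ge\kappa\|h1_{S^c}\|_1+\langle v_N,h\rangle-o(1)\|h\|_1\\
&\ge\big(\kappa-C_N(\|\varrho\|_3+o(1))\big)\|h1_{S^c}\|_1 .
\end{align*}
As $\eps'$ was arbitrary, whp the right side is positive for every such $w$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
Choose $\delta^\star<\delta_2<\delta_1$ such that $\eps=\delta_1-\delta_2$ satisfies $\delta_1+2\eps<\delta$. Build $\Lambda$ and $u$ with the window $\delta_1$. Then $\bar\gamma\ge\gamma(\delta_2)$ by \eqref{eq:sandwich}.

Consider two convex subsets of $L^2$. The first is the weakly compact set of $v$ with $|v|\le1$ and $v=\sgn X_0$ on $\{X_0\ne0\}$. The second is the closed set of all $m(\tau*X)_0+cZ+f$ with $c\ge0$ that satisfy \eqref{eq:S} at $\delta_2$. They are disjoint, so some $F=(\beta*X)_0+cZ+f$ separates them strictly. Computing the supremum over the first set and the infimum over the second gives $c\geq0$ and
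\begin{equation}\label{eq:sep}
\cJ(F):=\E\big[F\sgn X_0+|F|1_{X_0=0}\big]<m\,\beta\cdot\tau+m|\tau|_2\,r\sqrt{\gamma(\delta_2)-1},
\end{equation}
where $r^2=c^2-\frac{1-\delta_2}{\delta_2}\E f^2\ge0$.

Taking the odd part of $F$ preserves \eqref{eq:sep}. Increase $c$ slightly so that $r>0$, and approximate in $L^2$. We may thus assume that $F$ is nice. We may also assume that \eqref{eq:sep} holds with $|\tau^L|_2$ in place of $|\tau|_2$, where $\tau^L=\tau1_{[-L,L]}$.

Put $\beta'=r\tau^L/(|\tau^L|_2\sqrt{\bar\gamma-1})$, or $\beta'=0$ if $\bar\gamma=1$. Since $\delta_1>\delta_2$ and $f\neq0$, condition \eqref{eq:room} holds with $\Lambda'=\Lambda$ for small $\theta$. Define a real filter $\psi$ by
\[
\psi^\circ=\beta^\circ+\beta'^\circ(\phi_*-\alpha)+\pi_\theta(\Gamma_\theta)M^*\hat{\bar f}/d_\theta .
\]
It is supported in $K_{\delta_1+\eps}+[-L,L]$. By \eqref{eq:basic} and the moment bounds, $h=\psi*X$ satisfies $\|h-\bar F\|_*=O(\theta+1/n)$. By Lemma~\ref{lem:proj}(c) and summability of $\tau$,
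\[
\tau\cdot\psi\to\beta\cdot\tau+(\beta'\cdot\tau)(\bar\gamma_\theta-\alpha)\quad\text{in probability}.
\]
As $\theta\to0$, this limit tends to $\beta\cdot\tau+|\tau^L|_2\,r\sqrt{\bar\gamma-1}$.

Let $\cJ_N(h)=\langle\sgn X,h\rangle+\|h1_{S^c}\|_1$ be the directional derivative of $\|\cdot\|_1$ at $X$. Sites at distance greater than $2L$ are asymptotically independent. So convexity and the law of large numbers give
\[
\cJ_N(\bar F)\le\cJ(F_s)+o_P(1)\le\cJ(F)+o_P(1).
\]
Put $h'=h-(\tau\cdot\psi)X$. By \eqref{eq:sep}, there are constants $c_1,C_1>0$, independent of $\theta$ and $n$, such that $\cJ_N(h')\le-c_1$ and $\|h'\|_2\le C_1$. The limiting probability of this event can be made arbitrarily close to one by taking $\theta$ small and $n$ large.

For $t,A>0$,
\[
\|X+th'\|_1\le\|X\|_1+t\cJ_N(h')+2t\Big(\frac AN\#\{0<|X|\le tA\}+\frac{\|h'\|_2^2}A\Big).
\]
Take $A$ large and then $t$ small. The filter $\psi_t=\be_0+t(\psi-(\tau\cdot\psi)\be_0)$ then satisfies $\tau\cdot\psi_t=1+o_P(1)$ and $\|\psi_t*X\|_1\le\|X\|_1-tc_1/2$.

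Finally, let $w$ be the convolution of $\psi_t$ with the truncation of $a_N^{-1}$ to $K_\eps$. It is supported in $K_\delta$, and $a_N*w=\psi_t+\iota*\psi_t$ with $|\iota|_1\to0$. After rescaling by $1+o_P(1)$, it is feasible and has value at most $\|X\|_1-tc_1/4$. By A3, every feasible shifted and rescaled copy of $a_N^{-1}$ has value at least $(1-o(1))\|X\|_1$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:dt}]
Minimizing $\E(Z-tv)^2$ over $t\ge0$ and $v\in\cC$ shows that $\delta_{DT}=\max_{v\in\cC}(\E vZ)^2/\E v^2$. This lies in $(0,1-p]$. By Theorem~\ref{thm:gamma}, the bracket in \eqref{eq:star} equals $\delta^2/4+O(\delta^3)$. So for $p$ near $1$, the maximizer satisfies \eqref{eq:star} at some $\delta>\delta_{DT}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Here $\te=\be_0-s\be_1$ and ${\rm val}=p/|s|$. For $p>1-|s|$, Theorem~\ref{thm:main}(ii) gives failure. For $p<1-|s|$, take
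\[
v=\sgn X_0-\frac s{1-p}\,1_{X_0=0}\sgn X_1+1_{X_0=X_1=0}\sgn Z .
\]
Then $v\in\cC$ and $c=(1-p)^2\sqrt{2/\pi}\ge s^2\sqrt{2/\pi}$. Both $m^2|\tau|_2^2$ and $\E f^2$ are at most $\E v^2\le1$. So \eqref{eq:S} holds at $\delta_0$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\end{document}
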